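# Optimal Model Selection Under the Symmetrized Kullback–Leibler Divergences When the Noise Variance Is Unknown

Claude

*Autonomous unpublished manuscript*

***Abstract*—Criteria based on the Kullback–Leibler divergence and its symmetrized versions are usually derived for candidates that contain the true model. This paper determines how well any selection rule can perform in normal linear regression when the mean is arbitrary, the noise variance is unknown, and the largest dimension $K$ is comparable with the sample size $n$. The loss is the squared error or any weighted power mean, of order between $-1$ and $1$, of the two directed divergences between the true model and the maximum-likelihood fit. We find the smallest factor within which a rule can match the best candidate, with high probability and up to a remainder, uniformly over collections of candidates. The collections must be nested when the order is negative, and the logarithm of their size must be small compared with $n-K$. The factor is the value of an explicit two-model problem, and a new criterion attains it. For the average of the two divergences it equals $[1+2\Gamma/(1+\sqrt{6\Gamma-\Gamma^2})]/(1-\Gamma)$, where $\Gamma=K/n$. As $\varepsilon=1-\Gamma$ tends to zero, it has order $\varepsilon^{-1/2}$ for the directed divergence, and orders $\varepsilon^{-1}$, $(\varepsilon^{-1}\ln\varepsilon^{-1})^{1/2}$, and $\ln\varepsilon^{-1}$ for the average, geometric, and harmonic means. The bias corrected criterion designed for the average has a factor of at least $e^{\Gamma/\varepsilon}/\varepsilon$.**

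***Index Terms*—Akaike information criterion (AIC), geometric and harmonic means, Kullback–Leibler divergence, model selection, oracle inequality, unknown variance.**

## I. Introduction

A model selection criterion stands in for a ranking function that cannot be computed because it involves the true model. For the Akaike information criterion (AIC) [1], this function is the directed Kullback–Leibler divergence. Cavanaugh [2] proposed the sum of the two directed divergences instead. Seghouane and Amari [3] considered their average, geometric, and harmonic means, and showed that AIC is asymptotically unbiased for all three. For normal linear regression they also derived a criterion $\mathrm{AIC}_c^*$ that is exactly unbiased for the average, as $\mathrm{AIC}_c$ [4] is for the directed divergence.

These results assume that the candidate contains the true model. The motivation in [3], however, concerns collections that mix underfitted and overfitted candidates, with dimensions that may be a large fraction of the sample size. Unbiasedness does not say how good the selected model is in that situation. Nor does it say whether the orientation of the divergence, or the way of symmetrizing it, changes what can be achieved.

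Earlier work covers neighboring situations. For the squared error, asymptotically efficient selection is possible when the largest dimension is $o(n)$ [5] or the variance is known [6], [7]. The bias corrections for underfitted models in [8] and [9] assume that the largest model is correct. With a random Gaussian design, omitted regressors act as extra noise, and efficient selection for out-of-sample prediction is again possible [10]. The closest work is that of Baraud, Giraud, and Huet [11]; see also [12]. For an arbitrary mean and an unknown variance, they prove oracle inequalities for the squared error and for the directed divergence. Their results allow much larger collections than ours, but they do not identify the best leading constant. Optimal constants are known in a different problem, namely selection among fixed densities in total variation [13].

Here we determine the optimal constant in normal linear regression for all the means considered above, uniformly over collections of candidates. The collections must be nested for means of negative order, such as the harmonic mean, and the logarithm of their size must be small compared with the residual degrees of freedom. The upper and lower bounds hold for finite samples. The main step is a reduction: no collection is harder than a pair of models, one of which has dimension zero. The resulting constants show that the ranking functions of [3], although equivalent to first order, behave very differently for large models.

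Section II defines the losses and the two-model problem. Section III introduces the criterion and states its optimality. Section IV evaluates the optimal constant, and Section V compares it with the constants of the bias corrected criteria. Section VI concludes. Proofs are collected in the appendices.

## II. Ranking Functions in the Normal Linear Model

Let $\mathbf y=\mu+\sigma g$ with $g\sim N(0,I_n)$, where $\mu\in\mathbb R^n$ and $\sigma>0$ are unknown and unrestricted. The candidates are distinct linear subspaces $S_m$, indexed by a finite set $\mathcal M$, with dimensions $k_m\le K<n$. Put $\gamma_m=k_m/n$. The maximum-likelihood fit $\hat\theta_m$ consists of the projection $\hat\mu_m$ of $\mathbf y$ on $S_m$ and the variance $s_m=|\mathbf y-\hat\mu_m|^2/n$. Write

$$\tau_m=\frac{s_m}{\sigma^2},\qquad q_m=\frac{|\hat\mu_m-\mu|^2}{n\sigma^2},\qquad \varphi(t)=t-1-\ln t .$$

Let $I_n$ with two arguments denote the Kullback–Leibler divergence, as in [3], and let $\theta_0=(\mu,\sigma^2)$. The directed and alternate divergences are given by $2I_n(\theta_0,\hat\theta_m)/n=f(q_m,\tau_m)$ and $2I_n(\hat\theta_m,\theta_0)/n=r(q_m,\tau_m)$, where

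$$f(q,t)=q/t+\varphi(1/t),\qquad r(q,t)=q+\varphi(t).$$

The loss of model $m$ is $D_m=\Lambda(q_m,\tau_m)$, with

$$\Lambda=\left[\eta f^p+(1-\eta)r^p\right]^{1/p},\qquad -1\le p\le1,\quad 0\le\eta\le1, \tag{1}$$

and $\Lambda=f^\eta r^{1-\eta}$ for $p=0$. The weights $\eta=1$ and $\eta=0$ give the directed and alternate divergences. With $\eta=1/2$, the orders $p=1,0,-1$ give the average, geometric, and harmonic means. We also allow the squared error $\Lambda=q$, and count it among the losses with $p\ge0$.

Let $b_m=\operatorname{dist}^2(\mu,S_m)/(n\sigma^2)$. Then $\tau_m$ is close to $1-\gamma_m+b_m$, and $q_m$ is close to $b_m+\gamma_m$. This suggests the following functions on $\mathcal D=\{(t,\gamma):0\le\gamma<1,\ t\ge1-\gamma\}$:

$$\begin{aligned}E(t,\gamma)&=t-1+2\gamma, & F(t,\gamma)&=f(E,t)=\ln t+2\gamma/t,\\ L(t,\gamma)&=\Lambda(E,t), & R(t,\gamma)&=r(E,t)=2(t-1+\gamma)-\ln t.\end{aligned}$$

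On $\mathcal D$ we have

$$R\ge E\ge\max\{\gamma,\gamma t,|t-1|\},\qquad F\ge\max\{E/t,\ln t\}. \tag{2}$$

In particular, $L\ge\gamma$. The function $L$ increases with $\gamma$, and $L(t,0)$ increases from $0$ to $\infty$ on $[1,\infty)$.

The loss $D_m$ is thus close to $L(s_m/\sigma^2,\gamma_m)$. The difficulty is that the data bound $\sigma^2$ only from above, since any part of the residual may be signal.

Consider a model of dimension $0$ and a model of dimension $\gamma n>0$, whose residual variances have ratio $w\ge1/(1-\gamma)$. The worst consequences of choosing the first and the second are, respectively,

$$A_\gamma(w)=\sup_{t\ge1-\gamma}\frac{L(wt,0)}{L(t,\gamma)},\qquad B_\gamma(w)=\sup_{t\ge1-\gamma}\frac{L(t,\gamma)}{L(wt,0)}.$$

Define $C(0)=1$ and

$$C(\gamma)=\sup_{w>1/(1-\gamma)}\min\{A_\gamma(w),B_\gamma(w)\}. \tag{3}$$

The function $A_\gamma$ is nondecreasing and $B_\gamma$ is nonincreasing. Hence, for every $w>1/(1-\gamma)$,

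$$\min\{A_\gamma(w),B_\gamma(w)\}\le C(\gamma)\le\max\{A_\gamma(w),B_\gamma(w)\}. \tag{4}$$

Moreover, $B_\gamma(w)\to\infty$ as $w\downarrow1/(1-\gamma)$. For any fixed $w>1$ and large $t$, each of $E$, $F$, and $R$ is larger at $(wt,0)$ than at $(t,\gamma)$. Therefore

$$C(\gamma)\ge A_\gamma\big(1/(1-\gamma)\big)>1,\qquad 0<\gamma<1. \tag{5}$$

## III. The Worst Ratio Criterion and Its Optimality

The proposed criterion compares the candidates at every noise level compatible with the data. Fix a small $\delta>0$. To allow for sampling fluctuations, replace $s_m$ by

$$\tilde s_m=\min\{(1+\delta\gamma_l)s_l:\ S_l\subseteq S_m\}.$$

Let $\lambda$ represent the unknown $1/\sigma^2$, and put

$$L_m(\lambda)=L(\lambda\tilde s_m,\gamma_m),\qquad \lambda_0=\max_m\frac{1-\gamma_m}{\tilde s_m}.$$

The *worst ratio criterion* is

$$\mathrm{WRC}(m)=\sup_{\lambda\ge\lambda_0}\frac{L_m(\lambda)}{\min_lL_l(\lambda)}, \tag{6}$$

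with $0/0=1$. It requires only a maximization over one real variable. The following statement is deterministic.

*Proposition 1:* If $p<0$, assume that the candidates are nested. Then

$$\min_m\mathrm{WRC}(m)\le C_{\mathcal M}:=\max_mC(\gamma_m).$$

The proof is in Appendix I. It shows that the curves $L_m(\lambda)$ cross each other at most once.

*Theorem 1:* There are absolute constants $c_0$ and $c_1$ with the following property. If $p<0$, assume that the candidates are nested. Let $0<\delta\le1/c_0$ and $1\le x\le\delta^2(n-K)/c_0$, and let $\hat m$ minimize WRC. For all $\mu$ and $\sigma$, with probability at least $1-8|\mathcal M|e^{-x}$,

$$D_{\hat m}\le(1+c_1\delta)\,C_{\mathcal M}\left(\min_mD_m+\frac{c_1x}{\delta n}\right). \tag{7}$$

The proof is in Appendix II. The next theorem shows that no rule has a smaller leading constant for all collections.

*Theorem 2:* The constants $c_0$ and $c_1$ can be chosen so that the following also holds. Let the candidates be $\{0\}$ and a subspace of dimension $k=\gamma n$, where $0<k<n$. Let $0<\delta\le1/c_0$ and $1\le x\le\delta^2\gamma(n-k)/c_0$. For every selection rule $\hat m$, possibly randomized, there are $\mu$ and $\sigma$ such that, with probability at least $1/2-24e^{-x}$,

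$$D_{\hat m}\ge(1-c_1\delta)\,C(\gamma)\left(\min_mD_m+\delta\gamma(1-\gamma)\right). \tag{8}$$

The proof is in Appendix III. The additive term in (8) is at least $c_0x/(\delta n)$, so the lower bound is not an effect of the remainder in (7).

Together, the theorems identify

$$\max_{k\le K}C(k/n)$$

as the optimal constant, up to a factor $1+o(1)$, for the collections covered by Theorem 1 with $\ln|\mathcal M|=o(n-K)$. This remains true when $K/n\to1$. Theorem 2 does not apply if the maximizing $k$ stays bounded, but in that case the constant tends to one by Proposition 2(b) below.

## IV. The Optimal Constant for the Average, Geometric, and Harmonic Means

We write $\asymp$ for equality up to factors that depend only on the loss.

*Proposition 2:* Let $\varepsilon=1-\gamma$.

(a) For the average and for the squared error, respectively,

$$C(\gamma)=\frac1{1-\gamma}\left(1+\frac{2\gamma}{1+\sqrt{6\gamma-\gamma^2}}\right),\qquad C(\gamma)=\frac{1+\sqrt{1+4\gamma(1-\gamma)}}{2(1-\gamma)}. \tag{9}$$

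Both functions are increasing.

(b) For every loss, $C(\gamma)=1+O(\gamma)$ as $\gamma\to0$, and $C(\gamma)=O(1/\varepsilon)$ on $(0,1)$. The implied constants are absolute.

(c) For $\gamma\ge1/2$, the order of $C(\gamma)$ is given in Table I. In every row except the first, $A_\gamma(1/\varepsilon)$ has the same order.

**TABLE I. Order of the optimal constant for large models**

| Loss | $C(\gamma)\asymp$ |
|---|---|
| Directed divergence | $\varepsilon^{-1/2}$ |
| Alternate divergence | $\varepsilon^{-1}$ |
| $\eta=1/2$, $0<p\le1$ (includes the average) | $\varepsilon^{-1}$ |
| Geometric mean | $(\varepsilon^{-1}\ln\varepsilon^{-1})^{1/2}$ |
| $\eta=1/2$, $-1\le p<0$ (includes the harmonic mean) | $\ln\varepsilon^{-1}$ |

The proof is in Appendix IV. Part (b) recovers the first-order equivalence found in [3], now for underfitted candidates as well: if $K=o(n)$, all the constants tend to one. Part (c) shows how the equivalence breaks down. Averaging the two divergences squares the order of the constant of the directed divergence, whereas the harmonic mean reduces it to a logarithm.

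Theorem 2 concerns the hardest collection. The orders in Table I also hold for a prescribed nested collection, such as the polynomials of all degrees up to a given one. Along a sequence of problems with $n\to\infty$, say that a rule *attains the constant* $C$ if, for every $a>0$,

$$\sup_{\mu,\sigma}P\left\{D_{\hat m}>(C+a)\min_mD_m+a\right\}\to0 .$$

*Proposition 3:* Suppose that $\ln|\mathcal M|=o(n)$, $\min_m\gamma_m\to0$, and $\max_m\gamma_m\to\Gamma\in(0,1)$. If some rule attains the constant $C$, then

$$C\ge A_\Gamma\big(1/(1-\Gamma)\big)>1 .$$

If, in addition, the candidates are nested, $\Gamma\ge1/2$, and the loss is the directed divergence, then $C\ge\frac12(1-\Gamma)^{-1/2}$.

The proof is in Appendix V. For these collections, no rule is asymptotically efficient uniformly in $\mu$ and $\sigma$, whichever loss is used.

## V. Comparison With the Bias Corrected Criteria

Up to terms that do not depend on the model,

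$$\mathrm{AIC}_c=n\ln s_m+\frac{2n(k_m+1)}{n-k_m-2},\qquad \mathrm{AIC}_c^*=n\ln s_m+\frac{n(k_m+1)}{n-k_m-2}-n\psi\!\left(\frac{n-k_m}2\right),$$

where $\psi$ is the digamma function.

*Proposition 4:* Let the candidates be $\{0\}$ and a subspace of dimension $k$, with $k/n\to\Gamma\in(0,1)$. Put $\varepsilon=1-\Gamma$.

(a) For the average, any constant attained by $\mathrm{AIC}_c^*$ is at least $e^{\Gamma/\varepsilon}/\varepsilon$, and any constant attained by $\mathrm{AIC}_c$ is at least $e^{2\Gamma/\varepsilon}$. Neither criterion attains $C(\Gamma)$.

(b) For the directed divergence, any constant attained by $\mathrm{AIC}_c$ is at least $1/\varepsilon$.

The proof is in Appendix V. Table II evaluates (9) and the bounds in part (a). For reference, the smallest samples in the experiments of [3] have $K/n=11/15$.

**TABLE II. Asymptotic constants for the average of the two divergences**

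| $\Gamma$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| WRC (optimal) | 1.64 | 2.75 | 6.01 | 15.73 |
| $\mathrm{AIC}_c^*$, at least | 1.86 | 5.43 | 80.3 | $8.1\times10^4$ |
| $\mathrm{AIC}_c$, at least | 1.94 | 7.38 | 403 | $6.5\times10^7$ |

Each corrected criterion is therefore far from optimal for its own ranking function when $\Gamma$ is close to one. Its penalty is calibrated for a correct model. When the residual consists mostly of signal, the same penalty rejects a large model that is much better than the small one.

## VI. Conclusion

In normal linear regression with an arbitrary mean and an unknown variance, the price of model selection under a mean of the two Kullback–Leibler divergences is given by the two-model problem (3). The criterion (6) attains this price for the collections described in Theorem 1. Among the ranking functions of [3], the harmonic mean is the one whose best candidate can be tracked most closely when the models are large. Each constant compares a loss with its own oracle, so this does not say which loss suits a given application.

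Some questions remain open. We have not treated nonnested collections for $p<0$, or collections whose size is exponential in $n-K$. For a prescribed collection, Theorem 1 and Proposition 3 bound the optimal constant but need not determine it exactly.

## Appendix I

The argument uses the single crossing property, and the fact that it makes preferences single peaked on the set of optimal choices. Both ideas come from mathematical economics [14], [15].

*Lemma 1:* Let $(t_i,\gamma_i)$ and $(t_j,\gamma_j)$ be points of $\mathcal D$ with $t_i>t_j$. If $p<0$, assume that $\gamma_i\le\gamma_j$. If $L(t_i,\gamma_i)\ge L(t_j,\gamma_j)$, then $L(\lambda t_i,\gamma_i)>L(\lambda t_j,\gamma_j)$ for all $\lambda>1$.

*Proof:* Put $z=\ln t$, and let the subscripts $z$ and $\gamma$ denote partial derivatives. The function $L$ is smooth and positive on $\mathcal D$ except at $(1,0)$. It suffices to show that, whenever the two losses are equal, $L_z$ is strictly larger at the first point.

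*Step 1.* Let $W=L_\gamma L_{zz}-L_zL_{z\gamma}$. We show that $W>0$ wherever $L_z\ge0$, and everywhere if $p\ge0$. For the squared error, $W=2t$.

For a mean, the sign of $W$ is unchanged if $L$ is replaced by $[\eta F^p+(1-\eta)R^p]/p$, or by $\eta\ln F+(1-\eta)\ln R$ when $p=0$. Make this replacement, and put $a_1=\eta F^{p-1}$ and $a_2=(1-\eta)R^{p-1}$. We have

$$F_z=1-\frac{2\gamma}t,\quad F_\gamma=\frac2t,\quad R_z=2t-1,\quad R_\gamma=2,\quad F_zR_\gamma-F_\gamma R_z=-\frac{2E}t .$$

Differentiating once more gives

$$\frac t2W=a_1^2+2t^2a_2^2+a_1a_2\big[4t+2\gamma-1-(1-p)Z\big],$$

where

$$Z=(2t-1)\frac ER+(2\gamma-t)\frac E{tF}.$$

Since $a_1^2+2t^2a_2^2>2ta_1a_2$, we have $W>0$ as soon as

$$(1-p)Z\le6t+2\gamma-1=E+5t. \tag{10}$$

By (2), the ratios $E/R$ and $E/(tF)$ lie in $(0,1]$.

If $t\ge1/2$, then $2Z\le\max\{4t-2,\,2t+4\gamma-2\}\le6t+2\gamma-1$. As $0\le1-p\le2$, this gives (10).

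If $t<1/2$, then $\gamma>1/2$, so $F_z$, $R_z$, and $L_z$ are negative. It remains to prove (10) in this case for $p\ge0$. Put $\ell=\ln(1/t)$. Since $2\gamma-t=tF+t(\ell-1)$,

$$Z\le E+t(\ell-1)_+-(1-2t)E/R .$$

This is at most $E+5t$ if $\ell\le6$. If $\ell>6$, use $E\ge1-t$ and $R\le\ell+2t$ to obtain

$$(1-2t)E/R\ge\frac1{2\ell}\ge\ell e^{-\ell}=t\ell .$$

Thus $Z\le E+5t$ in both cases, and (10) follows from $0\le 1-p\le1$.

*Step 2.* By Step 1, $L_{zz}>0$ at every zero of $L_z$. For fixed $\gamma$, therefore, once $L_z\ge0$ it is positive for all larger $t$.

Suppose that both losses equal $v$, which must be positive. The function $\beta(t)=L(t,(1-t)_+)$ decreases on $(0,1]$ and increases on $[1,\infty)$. It is at most $v$ at $t_i$ and $t_j$, and hence on $[t_j,t_i]$. Consequently, for $t\in[t_j,t_i]$, the equation $L(t,\gamma(t))=v$ has a unique solution in $\mathcal D$ provided that $L(t,\gamma)\ge v$ for some admissible $\gamma$. Along this level curve,

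$$\frac d{dz}L_z(t,\gamma(t))=\frac W{L_\gamma}. \tag{11}$$

There are three cases.

1. Suppose that $L_z\ge0$ at point $j$. Then $L(t,\gamma_j)>v$ for $t>t_j$, so the level curve joins the two points. By (11) and Step 1, $L_z$ stays nonnegative and increases strictly along it.
2. Suppose that $L_z<0$ at point $j$ and $L_z\ge0$ at point $i$. There is nothing to prove.
3. Suppose that $L_z<0$ at both points. Then $L(\cdot,\gamma_i)$ decreases strictly on $[1-\gamma_i,t_i]$. We must have $t_j\ge1-\gamma_i$, since otherwise $v\ge\beta(t_j)>\beta(1-\gamma_i)\ge v$. Hence $L(t,\gamma_i)>v$ on $[t_j,t_i)$, which forces $\gamma_j<\gamma_i$. This is excluded if $p<0$. If $p\ge0$, the level curve joins the two points, and (11) is positive along it. ∎

*Proof of Proposition 1:* For nested candidates, $\tilde s_m$ is nonincreasing in the dimension. Lemma 1 therefore applies to every pair of candidates with different values of $\tilde s$. Write $C=C_{\mathcal M}\ge1$, and suppose that $\mathrm{WRC}(m)>C$ for all $m$.

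Retain only the candidates that minimize $L_m(\lambda)$ for some $\lambda\ge\lambda_0$. Two of these with the same $\tilde s$ have the same $\gamma$, and we keep one of them. Number the retained candidates so that $\tilde s_1>\dots>\tilde s_N$. Then

$$L_j\le\max\{L_i,L_l\}\quad\text{on }[\lambda_0,\infty),\qquad i<j<l. \tag{12}$$

Indeed, let $j$ be a minimizer at $\lambda_j$. Lemma 1 gives $L_j\le L_i$ for $\lambda\ge\lambda_j$, and $L_j\le L_l$ for $\lambda\le\lambda_j$.

Say that $l$ *beats* $j$ if $L_j(\lambda)>CL_l(\lambda)$ for some $\lambda\ge\lambda_0$. Every retained candidate is beaten by a retained one. Let $j$ be the smallest index that is beaten by a smaller index, say by $l$ at $\lambda_b$. Such a $j$ exists because $N$ has this property. Then $j-1$ is beaten by some $h\ge j$, say at $\lambda_a$. By (12),

$$L_l(\lambda_a)\ge L_{j-1}(\lambda_a)>CL_h(\lambda_a),\qquad L_h(\lambda_b)\ge L_j(\lambda_b)>CL_l(\lambda_b).$$

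So $l$ and $h$ beat each other, and Lemma 1 implies that $\lambda_b<\lambda_a$.

We now replace $l$ by a model of dimension zero. Choose $s_0\ge1/\lambda_b$ with $L(\lambda_bs_0,0)=L_l(\lambda_b)$. Because $L$ increases with $\gamma$, we have $s_0\ge\tilde s_l$, with equality only if $\gamma_l=0$. Lemma 1 then gives $L(\lambda_as_0,0)\ge L_l(\lambda_a)$.

Put $w=s_0/\tilde s_h>1$, $\gamma=\gamma_h$, $t_a=\lambda_a\tilde s_h$, and $t_b=\lambda_b\tilde s_h$. We have shown that

$$L(wt_a,0)>CL(t_a,\gamma),\qquad L(t_b,\gamma)>CL(wt_b,0).$$

The second inequality requires $\gamma>0$. If $w>1/(1-\gamma)$, then (3) gives $C(\gamma)>C$. Otherwise, the first inequality gives $A_\gamma(1/(1-\gamma))>C$, and (5) again yields $C(\gamma)>C$. This contradicts the definition of $C$. ∎

## Appendix II

In Appendices II and III, all constants in $O(\cdot)$ are absolute, and $\delta$ is smaller than an absolute constant.

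*Lemma 2:* Let $(t^\circ,\gamma)\in\mathcal D$, $q^\circ=E(t^\circ,\gamma)$, $\bar q=\min\{1,q^\circ\}$, and $0\le\omega\le\delta$. Suppose that $q\ge0$ and $t>0$ satisfy

$$q-q^\circ=O(\delta q^\circ+\omega),\qquad \ln^2(t/t^\circ)=O(\delta^2\bar q+\delta\omega).$$

Then $\Lambda(q,t)=(1+O(\delta))L(t^\circ,\gamma)+O(\omega)$.

*Proof:* For the squared error this is the first hypothesis. For a mean, put $h=\ln(t/t^\circ)=O(\delta)$. The inequality $\varphi(s)\ge(s-1)^2/(2\max\{s,1\})$ implies $|s-1|\le\sqrt{2\varphi(s)}+2\varphi(s)$. Hence

$$\varphi(se^{\pm h})-\varphi(s)=(s-1)(e^{\pm h}-1)+O(h^2)=O\big(\delta\varphi(s)+h^2/\delta\big).$$

Apply this with $s=t^\circ$ and $s=1/t^\circ$, and let $f^\circ$ and $r^\circ$ be the values of $f$ and $r$ at $(q^\circ,t^\circ)$. Since $t^\circ\le1+q^\circ$, both are at least $\bar q/2$.

Next, $q/t-q^\circ/t^\circ=O(\delta q^\circ/t^\circ+\omega/t^\circ)$. If $t^\circ\ge1/2$, then $\omega/t^\circ\le2\omega$. Otherwise $q^\circ\ge1/2$, and $\omega/t^\circ\le2\delta q^\circ/t^\circ$. It follows that

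$$f=(1+O(\delta))f^\circ+O(\omega),\qquad r=(1+O(\delta))r^\circ+O(\omega).$$

If $\min\{f^\circ,r^\circ\}\ge1$, both relative errors are $O(\delta)$. Otherwise $t^\circ\in[1/7,7]$, so $f^\circ$, $r^\circ$, and $L^\circ=L(t^\circ,\gamma)$ are within absolute factors of each other. Both relative errors are then $O(\delta+\omega/L^\circ)$, unless $L^\circ=0$, in which case $f$ and $r$ are $O(\omega)$. The claim follows because the mean is monotone and homogeneous. ∎

*Lemma 3:* Let $\delta$ and $x$ be as in Theorem 1. Put $\omega=x/(\delta n)$ and $t_m^\circ=1-\gamma_m+b_m$. With probability at least $1-8|\mathcal M|e^{-x}$, there is $\lambda_*\ge\lambda_0$ such that, for all $m$, both $D_m$ and $L_m(\lambda_*)$ are of the form

$$(1+O(\delta))L(t_m^\circ,\gamma_m)+O(\omega).$$

*Proof:* Put $\xi=x/n$ and $\nu=|g|^2/n$. Omit the index $m$, and let $P$ and $Q$ be the projections on $S_m$ and $S_m^\perp$. A $\chi_d^2$ variable is within $2\sqrt{dx}+2x$ of $d$ with probability at least $1-2e^{-x}$ [16]. Together with the Gaussian tail bound, this shows that, with the stated probability, for all $m$,

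$$\begin{aligned}\big||Pg|^2/n-\gamma\big|&\le2\sqrt{\gamma\xi}+2\xi, & |\nu-1|&\le2\sqrt\xi+2\xi,\\ \big||Qg|^2/n-(1-\gamma)\big|&\le2\sqrt{(1-\gamma)\xi}+2\xi, & |\langle Q\mu,g\rangle|/(n\sigma)&\le\sqrt{2b\xi}.\end{aligned}$$

Let $\kappa$ be any small number with $\xi\le\kappa^2(1-K/n)$. Write $q^\circ=b+\gamma$ and $\bar q=\min\{1,q^\circ\}$. From

$$\tau=b+\frac{2\langle Q\mu,g\rangle}{n\sigma}+\frac{|Qg|^2}n$$

we obtain $\tau=(1+O(\kappa))t^\circ$. Also $\nu=1+O(\kappa)$. If $q^\circ\le1/2$, then $t^\circ\ge1/2$, and substituting $|Qg|^2=n\nu-|Pg|^2$ gives

$$\tau-\nu t^\circ=(1-\nu)(b-\gamma)+O\big(\sqrt{q^\circ\xi}+\xi\big)=O(\kappa q^\circ+\xi/\kappa).$$

So in all cases there is an absolute constant $c_2\ge1$ with

$$\left|\frac{\tau}{\nu t^\circ}-1\right|\le c_2(\kappa\bar q+\xi/\kappa). \tag{13}$$

Take $\kappa=\delta/(2c_2)$, which is allowed if $c_0\ge4c_2^2$, and set

$$\lambda_*=\frac{1+2c_2\xi/\kappa}{\sigma^2\nu}.$$

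We have $\bar q\le\gamma+\min\{1,b\}$ and $t^\circ\min\{1,b\}\le2b$. For small $\delta$, (13) therefore gives

$$\tau/\nu\ge(1-\gamma)(1-\zeta),\qquad \zeta=c_2\kappa\gamma+c_2\xi/\kappa\le1/2 .$$

Consequently,

$$\lambda_*(1+\delta\gamma)s\ge(1+2\zeta)(1-\zeta)(1-\gamma)\ge1-\gamma .$$

This holds for every candidate, and $S_l\subseteq S_m$ implies $\gamma_l\le\gamma_m$. Hence $\lambda_*\ge\lambda_0$.

Since $s\le\tilde s\le(1+\delta\gamma)s$, (13) also gives $\lambda_*\tilde s/t^\circ=1+O(\delta\bar q+\omega)$. As $\bar qt^\circ\le2q^\circ$ and $\omega t^\circ\le\omega+\delta q^\circ$, it follows that $\lambda_*\tilde s-t^\circ=O(\delta q^\circ+\omega)$. Lemma 2 thus applies to the pair $(E(\lambda_*\tilde s,\gamma),\lambda_*\tilde s)$.

For the true loss, $q-q^\circ=|Pg|^2/n-\gamma=O(\delta\gamma+\omega)$. By (13) and $\ln^2\nu=O(\delta\omega)$, we have $\ln^2(\tau/t^\circ)=O(\delta^2\bar q+\delta\omega)$. So Lemma 2 applies to $(q,\tau)$ as well. ∎

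*Proof of Theorem 1:* On the event of Lemma 3, Proposition 1 gives $L_{\hat m}(\lambda_*)\le C_{\mathcal M}L_m(\lambda_*)$ for every $m$. Lemma 3 converts this inequality into (7). ∎

## Appendix III

The lower bounds use a classical device: Gaussian noise can be moved into the mean without changing the law of the data.

*Lemma 4:* Fix $\mu_*\in\mathbb R^n$ and $\sigma\le1$, and draw $\mu\sim N(\mu_*,(1-\sigma^2)I_n)$. Then $\mathbf y\sim N(\mu_*,I_n)$, whatever the value of $\sigma$. With $\delta$, $x$, and $\omega$ as in Lemma 3, with probability at least $1-12|\mathcal M|e^{-x}$, for all $m$,

$$D_m=(1+O(\delta))L(\bar t_m,\gamma_m)+O(\omega),\qquad \bar t_m=\frac{1-\gamma_m+\operatorname{dist}^2(\mu_*,S_m)/n}{\sigma^2}.$$

*Proof:* The law of $\mathbf y$ is immediate. The expectation of $b_m$ is $\bar b_m=\bar t_m-1+\gamma_m$. Expand $|Q\mu|^2$ and apply the same two tail bounds as before. This gives $b_m=(1+O(\delta))\bar b_m$ for all $m$, outside an event of probability $4|\mathcal M|e^{-x}$.

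By considering $E(\bar t_m,\gamma_m)\ge1/2$ and its complement separately, we find $\bar b_m/\bar t_m\le2\min\{1,E(\bar t_m,\gamma_m)\}$. Lemma 2 with $\omega=0$ then gives $L(t_m^\circ,\gamma_m)=(1+O(\delta))L(\bar t_m,\gamma_m)$. Now apply Lemma 3 conditionally on $\mu$. ∎

*Proof of Theorem 2:* Let $S$ be the larger candidate and $\varepsilon=1-\gamma$. By (3), there are $w>1/\varepsilon$ and $t_a,t_b\ge\varepsilon$ with

$$L(wt_a,0)\ge(1-\delta)C(\gamma)L(t_a,\gamma),\qquad L(t_b,\gamma)\ge(1-\delta)C(\gamma)L(wt_b,0).$$

Choose $\mu_*\in S$ with $|\mu_*|^2=n(w\varepsilon-1)$. Apply Lemma 4 with $\sigma^2=\varepsilon/t$, where $t\in\{t_a,t_b\}$. The values of $\bar t_m$ are $wt$ for $\{0\}$ and $t$ for $S$.

The law of $\hat m$ is the same for both choices of $t$, and one candidate is selected with probability at least $1/2$. If that candidate is $\{0\}$, take $t=t_a$ and $V=L(wt_a,0)$. If it is $S$, take $t=t_b$ and $V=L(t_b,\gamma)$. In both cases $V\ge\gamma/2$.

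We have $\omega\le\delta\gamma\varepsilon$, and $C(\gamma)=O(1/\varepsilon)$ by Proposition 2(b), whose proof is independent of this appendix. Hence $C(\gamma)\delta\gamma\varepsilon=O(\delta)V$. With probability at least $1/2-24e^{-x}$, it follows that

$$D_{\hat m}\ge(1-O(\delta))V,\qquad C(\gamma)\Big(\min_mD_m+\delta\gamma\varepsilon\Big)\le(1+O(\delta))V .$$

This probability is an average over $\mu$, so the same bound holds for some fixed $\mu$. ∎

## Appendix IV

*Proof of Proposition 2:* (a) For the average, $L(t,\gamma)=t-\varepsilon+\gamma/t$. Put

$$\Delta=\sqrt{6\gamma-\gamma^2},\qquad u=\frac{2\gamma}{1+\Delta},\qquad C=\frac{1+u}\varepsilon,\qquad w_*=\frac{1+\gamma/(C\varepsilon)}\varepsilon .$$

The function $C(w_*t-1)-L(t,\gamma)$ is increasing in $t$ and vanishes at $t=\varepsilon$. Hence $B_\gamma(w_*)=C$.

The inequality $w_*t-1\le CL(t,\gamma)$ can be written as

$$(C-w_*)t+C\gamma/t\ge u. \tag{14}$$

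Since $\Delta^2=1+4\gamma-\varepsilon^2$, the number $u$ satisfies $4\gamma(u^2+u-\gamma)=\varepsilon^2u^2$. This identity is equivalent to $4(C-w_*)C\gamma=u^2$. So (14) holds for all $t>0$, with equality at $t=C(1+\Delta)\ge\varepsilon$. Thus $A_\gamma(w_*)=C$, and (4) gives $C(\gamma)=C$. Monotonicity follows from $2/u=1/\gamma+\sqrt{6/\gamma-1}$.

For the squared error, let $w>1/\varepsilon$ solve $w(w\varepsilon-1)=\gamma$. The ratio $(wt-1)/(t-1+2\gamma)$ increases from $1/w$ to $w$ on $[\varepsilon,\infty)$. Hence $A_\gamma(w)=B_\gamma(w)=w$, and $C(\gamma)=w$. Finally, $\gamma=(w^2-w)/(w^2+1)$ increases with $w\ge1$.

(b) The squared error is covered by (a). For a mean, the ratio of two values of $L$ lies between the corresponding ratios of $F$ and of $R$.

For small $\gamma$, take $w=e^{2\gamma}>1/\varepsilon$. By (2),

$$F(wt,0)-F(t,\gamma)=2\gamma(1-1/t)=O(\gamma)F(t,\gamma),$$

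$$R(wt,0)-R(t,\gamma)=2(w-1)(t-1)+2(w-1-2\gamma)=O(\gamma)R(t,\gamma).$$

So (4) gives $C(\gamma)=1+O(\gamma)$.

For general $\gamma$, take $w=2/\varepsilon$. We use (2) and the bounds

$$\ln(wt)\ge\ln2,\qquad R(t,\gamma)\le2(t-\varepsilon)+\ln(1/\varepsilon),\qquad wt-1\le R(wt,0)\le2wt .$$

They give

$$\begin{aligned}\frac{F(wt,0)}{F(t,\gamma)}&\le1+\frac{\ln w}\gamma, & \frac{R(wt,0)}{R(t,\gamma)}&\le\frac{2w}\gamma,\\ \frac{F(t,\gamma)}{F(wt,0)}&\le1+\frac3\varepsilon, & \frac{R(t,\gamma)}{R(wt,0)}&\le1+\ln\frac1\varepsilon.\end{aligned} \tag{15}$$

Hence $C(\gamma)=O(1/(\gamma\varepsilon))$. Together with the bound for small $\gamma$, this proves (b).

(c) For the directed divergence, take $\ln(w\varepsilon)=\varepsilon^{-1/2}$. Then

$$\frac{\ln w}{2\gamma}\le A_\gamma(w)\le1+\frac{\ln w}\gamma,\qquad \sqrt\varepsilon\left(\frac{2\gamma}\varepsilon-\ln\frac1\varepsilon\right)\le B_\gamma(w)\le1+\frac2{\sqrt\varepsilon}.$$

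The lower bounds come from $t=1$ and $t=\varepsilon$, respectively. All four bounds have order $\varepsilon^{-1/2}$, and (4) applies.

For the other rows, $L(1,\gamma)=2\gamma$, so (5) gives

$$C(\gamma)\ge A_\gamma(1/\varepsilon)\ge\tfrac12L(1/\varepsilon,0).$$

Since $F(1/\varepsilon,0)=\ln(1/\varepsilon)$ and $R(1/\varepsilon,0)\ge\max\{1/(2\varepsilon),\ln(1/\varepsilon)\}$, this proves all the lower bounds.

The upper bounds of order $1/\varepsilon$ follow from (b). For the geometric mean, multiply the two inequalities in each row of (15) and take square roots.

For $p<0$ and $\eta=1/2$, the loss lies between $\min\{F,R\}$ and $2^{1/|p|}\min\{F,R\}$. With $w=2/\varepsilon$, this minimum equals $\ln(wt)$ at $(wt,0)$. At $(t,\gamma)$, it is at least $\frac12\max\{1,\ln t\}$ by (2). It is at most $2+\max\{\ln(1/\varepsilon),\ln t\}$, as one sees by using $R$ for $t\le1$ and $F$ for $t\ge1$. Both $A_\gamma(w)$ and $B_\gamma(w)$ are therefore at most a constant times $\ln(1/\varepsilon)$. ∎

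## Appendix V

Put $\varepsilon=1-\Gamma$. We use Lemma 4 with $x=\ln|\mathcal M|+\sqrt n$ and with $\delta\to0$ slowly enough that its hypotheses hold. A guarantee that is uniform in $\mu$ also holds when $\mu$ is random.

*Proof of Proposition 3:* Take $\mu_*=0$. For $\sigma=1$, the loss of the smallest candidate tends to zero in probability, and hence so does $D_{\hat m}$. Since $L\ge\gamma$, we obtain $\gamma_{\hat m}\to0$ in probability.

The same is true for $\sigma^2=\varepsilon/t$, with any $t\ge\varepsilon$, because the law of $\mathbf y$ is unchanged. For that variance, $D_{\hat m}\to L(t/\varepsilon,0)$, while the loss of the largest candidate tends to $L(t,\Gamma)$. Taking the supremum over $t$ gives $C\ge A_\Gamma(1/\varepsilon)$, which exceeds one by (5).

For the second claim, choose $\mu_*$ in the largest candidate and orthogonal to all the others, with $|\mu_*|^2=nu$ and $\ln(1+u)=\varepsilon^{-1/2}$.

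For $\sigma=1$, the losses of the largest and smallest candidates tend to $2\Gamma/\varepsilon-\ln(1/\varepsilon)$ and $\varepsilon^{-1/2}$, respectively. The first of these limits is at least $1/(2\varepsilon)$.

For $\sigma^2=\varepsilon$, the loss of the largest candidate tends to $2\Gamma<2$. Every other loss is at least $\ln(u/\varepsilon)-o(1)\ge\varepsilon^{-1/2}-o(1)$.

The probability of selecting the largest candidate is the same for both variances. Along a subsequence it is either at least $1/2$ or at most $1/2$. In either case, $C\ge\varepsilon^{-1/2}/2$. ∎

*Proof of Proposition 4:* The difference between the penalties of the two candidates, divided by $n$, tends to $\ln w_0$. Here $w_0=e^{\Gamma/\varepsilon}/\varepsilon$ for $\mathrm{AIC}_c^*$, and $w_0=e^{2\Gamma/\varepsilon}$ for $\mathrm{AIC}_c$.

Fix $w\in(1/\varepsilon,w_0)$, and choose $\mu_*$ in the larger candidate with $|\mu_*|^2=n(w\varepsilon-1)$. The ratio of the residual variances tends to $w$, so the criterion selects $\{0\}$ with probability tending to one. Lemma 4, with $\sigma^2=\varepsilon/t$ and $t\ge\varepsilon$, shows that any constant it attains is at least $A_\Gamma(w)$. Letting $w\uparrow w_0$ gives the lower bound $A_\Gamma(w_0)$.

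For the average, letting $t\to\infty$ gives $A_\Gamma(w_0)\ge w_0$. Moreover, $A_\Gamma(w)/w$ is nondecreasing in $w$, and for both criteria $w_0$ exceeds the number $w_*$ of Appendix IV. Hence $A_\Gamma(w_0)>A_\Gamma(w_*)=C(\Gamma)$.

For the directed divergence and $\mathrm{AIC}_c$, the choice $t=1$ gives $A_\Gamma(w_0)\ge(\ln w_0)/(2\Gamma)=1/\varepsilon$. ∎
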